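# A Short Proof of the Convex Relaxation Bound for Learning the Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pelckmans, Suykens and De Moor relaxed the solution path of ridge regression to a polytope, and bounded the distance from any point of that polytope to the path by the range of the inverse eigenvalues, times the norm of the right-hand side. This note derives their theorem from a one-line inequality, applied once to the relaxed solution and once to a ridge solution. The same inequality shows that the bound can be halved, and an example shows that the factor 1/2 is optimal.

## 1 Introduction

Tikhonov regularization [7] and ridge regression [2] depend on one parameter, the ridge, which is commonly set by cross-validation (CV) [6] or generalized CV [1]. The CV cost need not even be quasiconvex in this parameter [5]. Pelckmans, Suykens and De Moor [3] proposed to optimize over a polytope instead of over the ridge path. Their main result, Proposition 2 of [3] with the explicit bound (9) of that paper, says that the polytope contains the path and stays close to it. Tran [8, Propositions 2.3 and 2.4] presents the same argument with non-strict constraints on consecutive eigenvalues. These are the two earlier proofs known to me. The approach also appears in the letter [4], whose text I have not been able to compare.

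Both proofs write the distance as a min-max problem, reduce it to pairs of eigenvalues, and estimate the error at one eigenvalue when the ridge is fitted at the other. The idea of fitting the ridge at one eigenvalue is kept here, and it belongs to [3]. The other steps can be dropped.

- (Simplicity) The coefficients of any point of the polytope fit in a short interval. Ridge solutions are themselves points of the polytope, so it suffices to align the right endpoints of two intervals.
- (Sharpness) Centering the errors instead, as is classical in Chebyshev approximation, gives the optimal constant, which is half of that in [3, 8].
- (Cross-validation) The estimate holds coefficient by coefficient, so one ridge serves all folds.

Section 2 states and proves the theorem and then sharpens it. Section 3 draws the consequence for CV. The complete proof of the original theorem is that of Proposition 1, which uses no earlier result beyond the diagonalization of a symmetric matrix.

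## 2 The Ridge Solution Set and its Relaxation

Let $v\in\mathbb R^N$, and let $\Omega=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_N)\,U^T$ with $U$ orthogonal and $\sigma_1\ge\dots\ge\sigma_N\ge0$. Fix a minimal ridge $\gamma_0\ge0$, positive if $\sigma_N=0$, and put

$$\sigma_i'=\sigma_i+\gamma_0>0,\qquad \kappa=\max_{i,k}\left|\frac1{\sigma_i'}-\frac1{\sigma_k'}\right|=\frac1{\sigma_N'}-\frac1{\sigma_1'}.$$

**Definition 1 (Ridge Solution Set and Relaxation [3])** *The ridge solution set is*

$$\mathcal S_0=\{u_\gamma\mid\gamma>\gamma_0\},\qquad u_\gamma=(\Omega+\gamma I_N)^{-1}v.$$

*Its relaxation is*

$$\mathcal S'=\{u(\lambda)\mid\lambda\in\mathcal P\},\qquad u(\lambda)=U\,\mathrm{diag}(\lambda)\,U^Tv,$$

*where $\mathcal P$ consists of all $\lambda\in\mathbb R^N$ such that*

$$\begin{cases}0<\lambda_i<1/\sigma_i' & \text{for all } i,\\ (\sigma_k'/\sigma_i')\,\lambda_k\le\lambda_i<\lambda_k & \text{if }\sigma_i'>\sigma_k',\\ \lambda_i=\lambda_k & \text{if }\sigma_i'=\sigma_k'.\end{cases}\tag{1}$$

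The constraints are linear, and so is the map $\lambda\mapsto u(\lambda)$. Hence $\mathcal S'$ is a convex polytope, possibly with part of its boundary missing.

For $\gamma_0=0$, the set $\mathcal S_0$ is the whole path, called $\mathcal S$ in [3]. For $\gamma_0>0$, the first line of (1) excludes the ridges $\gamma\le\gamma_0$, so the inclusion asserted in [3] has to be read for $\mathcal S_0$.

**Proposition 1 (The Relaxation Theorem of [3])** *One has $\mathcal S_0\subseteq\mathcal S'$. Moreover, for every $\lambda\in\mathcal P$ the ridge $\hat\gamma=1/\lambda_N-\sigma_N$ exceeds $\gamma_0$ and satisfies*

$$\|u(\lambda)-u_{\hat\gamma}\|_2\le\kappa\,\|v\|_2 .$$

*Proof:* Put $\mu_i(\gamma)=1/(\sigma_i+\gamma)$, so that $u_\gamma=u(\mu(\gamma))$. Let $t=\gamma-\gamma_0>0$. As functions of $s>0$, the quantity $1/(s+t)$ strictly decreases, while $s/(s+t)$ increases and lies in $(0,1)$. At the points $s=\sigma_i'$ these facts are the constraints (1). Thus $\mu(\gamma)\in\mathcal P$, which proves the inclusion.

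By (1), every $\lambda\in\mathcal P$ satisfies

$$\lambda_1\le\dots\le\lambda_N\qquad\text{and}\qquad \lambda_N-\lambda_1\;\le\;\lambda_N-\frac{\sigma_N'}{\sigma_1'}\lambda_N\;=\;\sigma_N'\lambda_N\,\kappa\;\le\;\kappa. \tag{2}$$

Since $0<\lambda_N<1/\sigma_N'$, we have $\hat\gamma>\gamma_0$. So $\mu(\hat\gamma)$ is also a point of $\mathcal P$, and its last coordinate is $\lambda_N$. By (2), all coordinates of both $\lambda$ and $\mu(\hat\gamma)$ lie in $[\lambda_N-\kappa,\lambda_N]$. As $U$ is orthogonal,

$$\|u(\lambda)-u_{\hat\gamma}\|_2\le\max_i|\lambda_i-\mu_i(\hat\gamma)|\;\|v\|_2\le\kappa\,\|v\|_2. \tag{3}$$

□

The proof also covers the version in [8], which allows $\lambda_i=1/\sigma_i'$ and imposes $(\sigma_{i+1}'/\sigma_i')\lambda_{i+1}\le\lambda_i\le\lambda_{i+1}$. Chaining these constraints gives $(\sigma_N'/\sigma_i')\lambda_N\le\lambda_i$, so (2) still holds. The only new case is $\lambda_N=1/\sigma_N'$. It forces $\lambda=\mu(\gamma_0)$, so $u(\lambda)$ is the endpoint of the path and has distance zero from it.

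To see what has been saved, let $\gamma_k=1/\lambda_k-\sigma_k$ be the ridge fitted at the $k$th eigenvalue. The central step of [3], stated without derivation in its display (8), bounds the maximum over $i\neq k$ of $|\lambda_i-\mu_i(\gamma_k)|$ by that of $\lambda_i|1-\sigma_i'/\sigma_k'|$. This needs an argument of its own, because it fails term by term. For $\sigma'=(2,1)$, $(i,k)=(2,1)$ and $\lambda$ near $(1/2,1/2)$, the two terms are near $1/2$ and $1/4$. The proof above avoids this step by reusing the inclusion. It needs only one of the ratio constraints on $\lambda$, the one between the extreme eigenvalues.

Inequality (2) also yields more than the original theorem.

**Proposition 2 (Optimal Constant)** *For every $\lambda\in\mathcal P$ there is a ridge $\gamma^*>\gamma_0$, independent of $v$, such that*

$$\max_i|\lambda_i-\mu_i(\gamma^*)|\le\frac\kappa2,\qquad\text{and hence}\qquad\|u(\lambda)-u_{\gamma^*}\|_2\le\frac\kappa2\,\|v\|_2. \tag{4}$$

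*No absolute constant smaller than $1/2$ is valid in the second inequality, even if the ridge may depend on $v$.*

*Proof:* Let $e(\gamma)=\lambda-\mu(\gamma)$. For $\gamma>\gamma_0$ and $i\le k$,

$$e_k-e_i=(\lambda_k-\lambda_i)-(\mu_k-\mu_i),$$

and both brackets lie in $[0,\kappa]$ by (2). Therefore $\max_ie_i-\min_ie_i\le\kappa$. The continuous function $\max_ie_i+\min_ie_i$ is negative at $\gamma_0$ and tends to $\lambda_N+\lambda_1>0$ as $\gamma\to\infty$, so it vanishes at some $\gamma^*>\gamma_0$. There $\max_ie_i=-\min_ie_i\le\kappa/2$, and (4) follows as in (3).

For optimality, take $\gamma_0=0$, $\Omega=\mathrm{diag}(b,1)$ with $b>1$, and $v=(1,1)^T$, so that $\kappa=1-1/b$. The point $\lambda=(1/b,1/b)$ satisfies the non-strict form of (1), so it is a limit of points of $\mathcal P$. For every $\gamma>0$, the vector $e=u(\lambda)-u_\gamma$ satisfies

$$b^2e_1-e_2=\kappa+\frac{b\gamma}{b+\gamma}-\frac{\gamma}{1+\gamma}\ge\kappa .$$

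By the Cauchy–Schwarz inequality, the distance from $u(\lambda)$ to $\mathcal S_0$ is at least

$$\frac{\kappa}{\sqrt{1+b^4}}=\frac{\kappa\,\|v\|_2}{\sqrt{2(1+b^4)}}.$$

The distance to a set is continuous, so any valid constant is at least $1/\sqrt{2(1+b^4)}$. This tends to $1/2$ as $b\downarrow1$.

□

## 3 Recovering the Ridge in Cross-Validation

Let $X_{(l)}\in\mathbb R^{n_{(l)}\times D}$ and $Y_{(l)}\in\mathbb R^{n_{(l)}}$ be the training data of fold $l=1,\dots,L$. The case $L=1$ is that of a single validation set. Put $\Omega_{(l)}=X_{(l)}^TX_{(l)}$ and $v_{(l)}=X_{(l)}^TY_{(l)}$, and let $U_{(l)}$ be an orthogonal matrix of eigenvectors of $\Omega_{(l)}$.

The coupled relaxation of [3, Proposition 4] pools the eigenvalues of all the $\Omega_{(l)}$ and uses one vector $\lambda$ satisfying (1) for the pooled list. The regressor of fold $l$ is

$$w_{(l)}=U_{(l)}\,\mathrm{diag}(\lambda_{(l)})\,U_{(l)}^Tv_{(l)},$$

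where $\lambda_{(l)}$ collects the coordinates belonging to that fold. Write $\kappa^L$ for the value of $\kappa$ on the pooled list, with $\gamma_0>0$ if that list contains zero.

**Corollary 1 (One Ridge for All Folds)** *For every feasible point of the coupled relaxation there is a single $\gamma^*>\gamma_0$ such that*

$$\left\|w_{(l)}-(\Omega_{(l)}+\gamma^*I_D)^{-1}v_{(l)}\right\|_2\le\frac{\kappa^L}{2}\,\|v_{(l)}\|_2\qquad\text{for all } l=1,\dots,L.$$

*Proof:* Apply the first inequality of (4) to the pooled list, and use the orthogonality of $U_{(l)}$ in each fold.

□

## 4 Conclusions

The relaxation theorem of [3] rests on one fact: the coefficients of every feasible point, including every ridge solution, are ordered and span at most $\kappa$. Matching the largest coefficient gives the original bound with an explicit ridge. Centering the errors gives the bound $\kappa\|v\|_2/2$, whose constant cannot be improved.

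## References

[1] G.H. Golub, M. Heath, and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 21:215–223, 1979.

[2] A.E. Hoerl and R.W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12(1):55–67, 1970.

[3] K. Pelckmans, J.A.K. Suykens, and B. De Moor. A convex approach to learning the ridge based on CV. Manuscript, K.U.Leuven, ESAT-SCD/SISTA. https://home.ttic.edu/~nati/Front/papers/pelckmans.pdf

[4] K. Pelckmans, J.A.K. Suykens, and B. De Moor. A convex approach to validation-based learning of the regularization constant. *IEEE Transactions on Neural Networks*, 18(3):917–920, 2007.

[5] W.T. Stephenson, Z. Frangella, M. Udell, and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194, 2021.

[6] M. Stone. Cross-validatory choice and assessment of statistical predictions. *Journal of the Royal Statistical Society, Series B*, 36:111–147, 1974.

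[7] A.N. Tikhonov and V.Y. Arsenin. *Solutions of Ill-Posed Problems*. Winston, Washington DC, 1977.

[8] D. Tran. Convex techniques for model selection. arXiv:1411.7596, 2014.
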